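# Ranking under Multinomial Logit Choice with Arbitrary Comparison Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Scores must often be estimated from comparisons whose pattern the analyst did not choose. We study the error in individual scores under the multinomial logit model, which includes the Bradley–Terry model, for an arbitrary fixed design on $n$ items. Let $\lambda$ be the spectral gap of the Fisher information and $\rho\le 2/\lambda$ its largest effective resistance. We prove that the ordinary maximum likelihood estimator (MLE) has uniform error $O(\sqrt{\rho\log n})$ once $\lambda\gtrsim\log n$, with absolute constants. This settles a question of Yang, Chen, Orecchia and Ma: the unweighted MLE is optimal for top-$K$ ranking against a monotone adversary, and it retains even the sharp constant in the recovery threshold. For small $\lambda$ we show that the MLE can be inconsistent although $\rho$ vanishes polynomially. A conditional MLE nevertheless estimates every score difference at the optimal rate on every design with $\rho\lesssim1/\log^2n$, even with one comparison per pair. Our analysis of the MLE develops the finite-difference approach of Grant and Leslie.

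## 1. Introduction

Ranking from comparisons requires every score to be accurate, since one large error can put the wrong item at the top. Sharp guarantees of this kind are known when the compared pairs are sampled uniformly at random. Real designs contain hubs, clusters and heavily repeated pairs, and here much less is known. It has not even been established that the MLE keeps its accuracy when further genuine comparisons are added to a uniform sample.

### 1.1 Problem Definition

There are $n\ge2$ items with unknown scores $\theta^*\in\mathbb R^n$, normalised to sum to zero. A *design* is a known sequence of non-zero vectors $a_1,\dots,a_T\in[0,\infty)^n$. We observe independent choices $Y_1,\dots,Y_T$ with
$$P(Y_t=u)=\pi_{tu}:=\frac{a_{tu}e^{\theta^*_u}}{\sum_v a_{tv}e^{\theta^*_v}}.$$
The weight $a_{tu}$ acts as a position bias, and is zero if $u$ is not displayed. A Bradley–Terry comparison of $u$ and $v$ has $a_t=e_u+e_v$.

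The Fisher information $\mathbf I$ is the Laplacian of a network with conductances $c_{uv}=\sum_t\pi_{tu}\pi_{tv}$:
$$\mathcal E(x):=x^\top\mathbf Ix=\sum_t\operatorname{Var}_{u\sim\pi_t}(x_u)=\sum_{u<v}c_{uv}(x_u-x_v)^2 .$$
We assume that this network is connected. Write $\lambda$ for the second smallest eigenvalue of $\mathbf I$, and
$$R_{ij}=(e_i-e_j)^\top\mathbf I^+(e_i-e_j),\qquad \rho=\max_{i,j}R_{ij}\le 2/\lambda .$$
The effective resistance $R_{ij}$ is the Cramér–Rao bound for $\gamma_{ij}=\theta_i^*-\theta_j^*$, and it satisfies $(x_i-x_j)^2\le R_{ij}\mathcal E(x)$. Adding comparisons cannot decrease $\lambda$ or increase a resistance.

We address two questions.

1. In the *semi-random model*, each pair is selected independently with probability $p$ and compared $L$ times. An adversary who knows $\theta^*$ and the selected pairs adds further comparisons, after which all outcomes are drawn. Does the unweighted MLE recover the top $K$ items with optimal sample complexity?
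2. On a general design, is error of order $\sqrt{R_{ij}}$ attainable without repeating each comparison many times?

Throughout, $\operatorname{osc}(x)=\max_ux_u-\min_ux_u$ and $\sigma(s)=1/(1+e^{-s})$. For $\delta\in(0,1)$ we write $\Lambda=\log(n/\delta)$. The symbols $C$ and $c_0$ denote large and small absolute constants.

### 1.2 On Approaches to the Problem

Grant and Leslie (2020) construct confidence bounds for an MLE in a ranking bandit by measuring how far it moves when one click is added. They sum the squares of these finite differences and apply a functional inequality. This requires neither a closed form nor a random comparison graph.

We show that, for a score difference, the corresponding sum is at most a constant multiple of $R_{ij}$. This bound can only improve when an adversary adds comparisons.

A functional inequality controls deviations from the estimator's mean. Grant and Leslie take this mean to be the true parameter, but in our setting the bias can dominate. We show that the bias solves a deterministic network equation, driven by the same sensitivities, and bound it through the spectral gap.

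For the second question we remove the other scores from the likelihood by conditioning. The work lies in proving that enough information survives.

### 1.3 Key Contributions

First, we prove a uniform error bound and a uniform linear expansion for the MLE (Theorem 7). Nothing is assumed about degrees, sizes of choice sets or the range of the scores.

Second, we answer the first question affirmatively, with the sharp recovery constant (Theorem 11).

Finally, we answer the second question affirmatively whenever $\rho\log^2 n$ is below an absolute constant (Theorem 8). We give a matching lower bound and show that the ordinary MLE cannot achieve this result (Propositions 9 and 10).

### 1.4 Related Work

For uniformly sampled pairs, Chen and Suh (2015) gave the lower bound for top-$K$ recovery. Chen et al. (2019) matched it using a leave-one-out analysis, Chen, Gao and Zhang (2022) found the sharp constant, and Gao et al. (2023) obtained linear expansions.

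The closest work is that of Yang et al. (2024), who introduced the semi-random problem. They reweight the comparisons by semidefinite programming and require $npL\gtrsim\log^3n$. They leave open whether reweighting is needed.

For general graphs, Bong and Rinaldo (2022) prove that the MLE exists when $\lambda\gtrsim\log n$, and bound its Euclidean error. The uniform bounds of Li et al. (2022) grow with the maximum degree. Those of Han et al. (2023) and Han and Xu (2025) use chaining under expansion conditions. Hendrickx et al. (2019, 2020) identified resistance as the governing quantity once the number of repetitions exceeds a graph-dependent threshold. Chen (2023) bounds the error of the MLE by resistances under an additional condition on electrical flows. Chierichetti et al. (2026) treat the different setting in which the learner chooses the design.

| | Design | Estimator | Condition | Uniform error |
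|---|---|---|---|---|
| Chen, Gao and Zhang (2022) | uniform | MLE | $np\gtrsim\log n$ | $\sqrt{\log n/(npL)}$ |
| Yang et al. (2024) | semi-random | reweighted MLE | $np\gtrsim\log n$, $npL\gtrsim\log^3n$ | $\sqrt{\log n/(npL)}$ |
| **This paper** | semi-random | MLE | $np\gtrsim\log n$ | $\sqrt{\log n/(npL)}$ |
| **This paper** | arbitrary | MLE | $\lambda\gtrsim\log n$ | $\sqrt{\rho\log n}$ |
| **This paper** | arbitrary | conditional MLE | $\rho\lesssim1/\log^2n$ | $\sqrt{\rho\log n}$ |

*Table 1: Uniform error guarantees. The first three rows are stated for scores of bounded range.*

## 2. Inference

The vector of wins $W=\sum_te_{Y_t}$ is a sufficient statistic. The two lemmas of this section are proved in Appendix E.

### 2.1 Inference by Maximum Likelihood

Let $\hat\theta$ be the MLE, normalised to sum to zero. The linear approximation to its error is
$$z=\mathbf I^+\Big(W-\sum_t\pi_t\Big).$$
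The MLE is infinite for some data, so its finite differences have no uniform bound. We therefore analyse a surrogate.

Fix $r\in(0,1/5]$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=1$ and $\varphi''(s)=\exp(\max\{-r,\min\{s,r\}\})$. For $x\in\mathbb R^n$ put
$$q_{tu}(x)=\pi_{tu}\varphi'(x_u-\tau_t(x)),$$
where $\tau_t(x)$ is the unique number for which $\sum_uq_{tu}(x)=1$. Let $\mathbf H_t(x)$ be the Jacobian of $q_t$, and let $\mathbf H(x)=\sum_t\mathbf H_t(x)$.

Call a Laplacian $\mathbf H$ *admissible* if its conductances lie in $[e^{-3r}c_{uv},e^{3r}c_{uv}]$. Admissibility is preserved by averaging, and implies
$$\tfrac12\mathbf I\preceq\mathbf H\preceq2\mathbf I,\qquad \pm(\mathbf H-\mathbf I)\preceq5r\mathbf I. \tag{1}$$

**Lemma 1.** *For all $x,h\in\mathbb R^n$ the following hold.*

1. *$\mathbf H(x)$ is an admissible Laplacian. Denote its conductances by $c_{uv}(x)$.*
2. *$\sum_{u<v:\,c_{uv}>0}(c_{uv}(x+h)-c_{uv}(x))^2/c_{uv}\le18\,\mathcal E(h)$.*
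3. *The vector $q_t(x+h)-q_t(x)-\mathbf H_t(x)h$ sums to zero, and its $u$th entry has absolute value at most $\pi_{tu}\sum_v\pi_{tv}(h_u-h_v)^2$.*
4. *For any data, the equation $\sum_tq_t(X)=W$ has a unique solution $X\perp\mathbf 1$. If $\operatorname{osc}(X)\le r$, then the MLE exists, is unique and equals $\theta^*+X$.*

The surrogate $X$ depends on $\theta^*$ and is used only in the analysis.

### 2.2 Inference by Conditional Likelihood

Let $Q(w)$ be the coefficient of $\prod_u\xi_u^{w_u}$ in $\prod_t\sum_ua_{tu}\xi_u$. Then $P(W=w)\propto Q(w)e^{\theta^*\cdot w}$.

Fix $i\ne j$ and condition on $W_-=(W_u)_{u\ne i,j}$. This fixes $W_i+W_j$, so the conditional law of $W_i$ is an exponential family in $\gamma_{ij}$ alone. Write $\mu(\gamma)$ and $v(\gamma)$ for its mean and variance at parameter $\gamma$. The conditional MLE (Andersen, 1970) is the solution $\tilde\gamma_{ij}$ of $\mu(\gamma)=W_i$. We set it to zero if there is no unique solution. With $\tilde\gamma_{ii}=0$, define $\tilde\theta_i=\frac1n\sum_j\tilde\gamma_{ij}$.

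**Lemma 2.** *Let $v=v(\gamma_{ij})$ and $0<s\le v/16$. Given $W_-$, with probability at least $1-2e^{-s}$ we have $|\tilde\gamma_{ij}-\gamma_{ij}|\le4\sqrt{s/v}$.*

The number $Q(w)\prod_uw_u!$ is the permanent of a non-negative $T\times T$ matrix. For rational designs it can therefore be approximated in randomised polynomial time (Jerrum et al., 2004). We do not claim that this is practical.

## 3. Concentration Results

### 3.1 Results for the Maximum Likelihood Estimator

For a possible data vector $y$, let $y^{t,k}$ be obtained by changing $y_t$ to $k$, where $\pi_{tk}>0$. Define
$$\Gamma(F)(y)=\frac12\sum_t\sum_{k,l}\pi_{tk}\pi_{tl}\big(F(y^{t,k})-F(y^{t,l})\big)^2 .$$
Adapting the terminology of Grant and Leslie, we call $F$ *$(\beta_1,\beta_2)$-smooth* if $\Gamma(F)\le\beta_1^2$ everywhere and changing one outcome changes $F$ by at most $\beta_2$.

The next inequality is standard; see Bobkov and Ledoux (1998) and Maurer (2012).

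**Lemma 3.** *If $F$ is $(\beta_1,\beta_2)$-smooth, then $\operatorname{Var}F\le\beta_1^2$, and for all $s>0$,*
$$P\big(|F-\mathbb EF|>6\beta_1\sqrt s+\beta_2s\big)\le2e^{-s}.$$

Our sensitivity bound supplies the smoothness parameters.

**Lemma 4.** *Suppose that $\rho\le1/34$. For all $i\ne j$:*

- *$z_i-z_j$ is $(\sqrt{R_{ij}},\,R_{ij})$-smooth;*
- *$X_i-X_j$ is $(4\sqrt{R_{ij}},\,2R_{ij})$-smooth;*
- *their difference is $((10r+68\rho)\sqrt{R_{ij}},\,3R_{ij})$-smooth.*

The resulting variance bounds also locate the mean.

**Lemma 5.** *If $\rho\le1/34$, then $\operatorname{osc}(\mathbb EX)\le500\sqrt{\rho/\lambda}\,\log(4n)$.*

These lemmas are proved in Appendix A. The reason the bias remains small is that the pairs within a set of $k$ items satisfy $\sum c_{uv}R_{uv}\le k$, however often they are compared.

### 3.2 Results for the Conditional Estimator

If $W$ were Gaussian, the conditional variance of $W_i$ would be $1/R_{ij}$. The next theorem shows that $n-2$ exact integer constraints cost at most a constant factor more.

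**Theorem 6.** *If $\rho\Lambda^2\le c_0$, then for each $i\ne j$, with probability at least $1-\delta/2$,*
$$\operatorname{Var}(W_i\mid W_-)\ge\frac1{8R_{ij}}.$$

The proof, in Appendix B, removes items one at a time by joining a win and a loss into a single game between the two opponents. This turns conditioning into a form of the randomised Gaussian elimination of Kyng and Sachdeva (2016), whose martingale analysis we adapt.

## 4. Error Bounds

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

**Theorem 7.** *Suppose that $\varepsilon:=\sqrt{\rho\Lambda}+\sqrt{\rho/\lambda}\,\log n\le c_0$. With probability at least $1-\delta$, the MLE exists, is unique and satisfies*
$$\|\hat\theta-\theta^*\|_\infty\le C\varepsilon,\qquad \|\hat\theta-\theta^*-z\|_\infty\le C\big(\rho\Lambda+\sqrt{\rho/\lambda}\,\log n\big).$$
*In particular, the hypothesis holds if $\lambda\ge C\Lambda$. The two bounds are then $O(\sqrt{\rho\Lambda})=O(\sqrt{\Lambda/\lambda})$ and $O(\Lambda/\lambda)$.*

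The conditional estimator needs no condition on the spectral gap.

**Theorem 8.** *If $\rho\Lambda^2\le c_0$, then for each $i\ne j$, with probability at least $1-\delta$,*
$$|\tilde\gamma_{ij}-\gamma_{ij}|\le12\sqrt{R_{ij}\log(4/\delta)}.$$
*If $\rho\log^2n\le c_0/121$, then $\|\tilde\theta-\theta^*\|_\infty\le C\sqrt{\rho\log n}$ with probability at least $1-n^{-8}$, and $\|\tilde\theta-\theta^*\|_2^2\le C\operatorname{tr}\mathbf I^+$ with probability at least $0.9$.*

The first of these bounds has the right order for each design and each pair.

**Proposition 9.** *Let $0<s\le1/R_{ij}$. There is a score vector $\theta'$ with $\operatorname{osc}(\theta'-\theta^*)\le1$ such that, under one of $\theta^*$ and $\theta'$, any given estimator of $\theta_i-\theta_j$ errs by at least $\frac12\sqrt{R_{ij}s}$ with probability at least $e^{-s}/4$.*

The spectral term in Theorem 7 cannot be removed.

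**Proposition 10.** *For integers $1\le\ell\le d$ there is a Bradley–Terry design with $n=\ell(d^3+2)$, scores of range $\log4$, $\rho\le C/d$ and $\lambda\ge c_0d/\ell^2$, such that*
$$P\big(\operatorname{osc}(\hat\theta-\theta^*)\ge\ell/(6d)\big)\to1\quad\text{as }d\to\infty .$$

The error here is at least of order $\sqrt{\rho/\lambda}$. When $\ell=d$ the MLE is inconsistent, whereas $\tilde\theta$ has uniform error $O(n^{-1/8}\sqrt{\log n})$.

## 5. Ranking with a Monotone Adversary

Consider the semi-random model, allowing the adversary to add any finite number of comparisons of any sizes. Label the items so that $\theta_1^*\ge\dots\ge\theta_n^*$. Suppose that $\theta_1^*-\theta_n^*\le\kappa$ and $1\le K<n$. Following Chen, Gao and Zhang (2022), define
$$V_\kappa=\max_{\kappa_1,\kappa_2\ge0,\ \kappa_1+\kappa_2\le\kappa}\ \frac{n}{K\sigma'(\kappa_1)+(n-K)\sigma'(\kappa_2)} .$$

**Theorem 11.** *The following hold for every adversary.*

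*(a) If $np\ge C\log n$ and $npL\ge Ce^\kappa\log n$, then with probability at least $1-n^{-10}$,*
$$\|\hat\theta-\theta^*\|_\infty\le C\sqrt{\frac{e^\kappa\log n}{npL}} .$$
*On this event the MLE identifies the top $K$ items whenever $\theta_K^*-\theta_{K+1}^*$ exceeds twice this bound.*

*(b) Fix $\kappa$ and $\epsilon>0$, and let $np/\log n\to\infty$. The MLE identifies the top $K$ items with probability tending to one if*
$$\theta_K^*-\theta_{K+1}^*\ge\Delta:=(1+\epsilon)\sqrt{\frac{2V_\kappa}{npL}}\Big(\sqrt{\log K}+\sqrt{\log(n-K)}\Big).$$

The proof is in Appendix C. The threshold in (b) is the one that Chen, Gao and Zhang show to be optimal, for growing $K\le n/2$, when there is no adversary.

## 6. Conclusion

A logarithmic spectral gap suffices for the ordinary MLE to be uniformly accurate, so no reweighting is needed against a monotone adversary. With a small gap, bias can accumulate across the network, but conditioning still attains the resistance rate.

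We have not determined whether the factor $\log^2n$ in the hypothesis of Theorem 8 can be reduced. Our results also do not cover designs which react to earlier outcomes.

## Appendix A. Proofs of Sensitivity and Bias Bounds

### A.1 Proof of Lemma 3

A subscript $t$ denotes integration over $Y_t$ alone, so that $\Gamma(F)=\sum_t\operatorname{Var}_tF$. The variance bound is the Efron–Stein inequality.

For $|\eta|\le1/\beta_2$, the inequality $\log u\le u-1$ and the mean value theorem give
$$\operatorname{Ent}_t(e^{\eta F})\le\frac{\operatorname{Var}_t(e^{\eta F})}{\mathbb E_te^{\eta F}}\le e^2\eta^2\operatorname{Var}_t(F)\,\mathbb E_te^{\eta F}.$$
By tensorisation, $\operatorname{Ent}(e^{\eta F})\le e^2\eta^2\beta_1^2\,\mathbb Ee^{\eta F}$. Herbst's argument then gives $\log\mathbb Ee^{\eta(F-\mathbb EF)}\le e^2\eta^2\beta_1^2$. Apply Markov's inequality with $|\eta|=\min\{\sqrt s/(e\beta_1),1/\beta_2\}$. $\square$

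### A.2 Proof of Lemma 4

Fix $y$ and $i\neq j$. For given $t,k,l$, put $D=X(y^{t,k})-X(y^{t,l})$. Subtracting the defining equations gives
$$\bar{\mathbf H}D=e_k-e_l,$$
where $\bar{\mathbf H}$ is the average of $\mathbf H(\cdot)$ over the segment joining the two solutions. This matrix is admissible.

*Individual differences.* Let $\psi^0=\mathbf I^+(e_i-e_j)$. By the maximum principle its extreme values are at $i$ and $j$, so $\operatorname{osc}(\psi^0)=R_{ij}=\mathcal E(\psi^0)$. The finite differences of $z_i-z_j$ are $\psi_k^0-\psi_l^0$, which proves the first claim. The same argument applied to $\bar{\mathbf H}$ gives $|D_i-D_j|\le2R_{ij}$. This establishes all three values of $\beta_2$.

*Sums of squares.* The matrix $\bar{\mathbf H}$ depends on $(t,k,l)$, so we compare it with the single matrix $\mathbf H=\mathbf H(X(y))$. By (1),
$$\mathcal E(D)\le2(D_k-D_l)\le2\sqrt{\rho\,\mathcal E(D)},$$
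and hence $\mathcal E(D)\le4\rho$. This also applies when one of the two outcomes is $y_t$. By convexity, every point $x$ of the segment satisfies $\mathcal E(x-X(y))\le4\rho$. Lemma 1(2) and Jensen's inequality now show that the conductances $\bar c_{uv}$ of $\bar{\mathbf H}$ obey
$$\sum_{u<v:\,c_{uv}>0}\big(\bar c_{uv}-c_{uv}(X(y))\big)^2/c_{uv}\le72\rho. \tag{2}$$

Let $\psi=\mathbf H^+(e_i-e_j)$. By (1), $\mathcal E(\psi)\le4R_{ij}$. We have
$$D_i-D_j=\psi^\top\mathbf HD=(\psi_k-\psi_l)+\psi^\top(\mathbf H-\bar{\mathbf H})D. \tag{3}$$
By (2) and Cauchy–Schwarz, the square of the last term is at most
$$72\rho\sum_{u<v}c_{uv}(\psi_u-\psi_v)^2(D_u-D_v)^2 .$$

Put $\Gamma_*=\max_{u,v}\Gamma(X_u-X_v)(y)$, which is finite. Summing the last display over $(t,k,l)$ with weights $\frac12\pi_{tk}\pi_{tl}$ gives at most $288\rho R_{ij}\Gamma_*$. Minkowski's inequality in (3) therefore yields
$$\sqrt{\Gamma(X_i-X_j)(y)}\le2\sqrt{R_{ij}}+17\sqrt{\rho R_{ij}\Gamma_*}. \tag{4}$$
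Maximising over pairs gives $\sqrt{\Gamma_*}\le2\sqrt\rho+17\rho\sqrt{\Gamma_*}$, so $\Gamma_*\le16\rho$. The last term of (4) is thus at most $68\rho\sqrt{R_{ij}}\le2\sqrt{R_{ij}}$. This proves the second claim.

Subtracting $z_i-z_j$ replaces $\psi$ by $\psi-\psi^0$ in the first term on the right of (3). Since $\mathbf I(\psi^0-\psi)=(\mathbf H-\mathbf I)\psi$, (1) gives
$$\sqrt{\mathcal E(\psi-\psi^0)}\le5r\sqrt{\mathcal E(\psi)}\le10r\sqrt{R_{ij}}.$$
The third claim follows. $\square$

### A.3 Proof of Lemma 5

*An equation for the bias.* Let $b=\mathbb EX$ and $\omega_t=\mathbb Eq_t(X)-q_t(b)$. Lemmas 3 and 4 give $\operatorname{Var}(X_u-X_v)\le16R_{uv}$. By Lemma 1(3), $\omega_t$ sums to zero and
$$|\omega_{tu}|\le16\pi_{tu}m_{tu},\qquad m_{tu}:=\sum_v\pi_{tv}R_{uv}\le\rho .$$
Since $\sum_t\mathbb Eq_t(X)=\mathbb EW=\sum_tq_t(0)$, there is an admissible $\bar{\mathbf H}$ with
$$\bar{\mathbf H}b=-\sum_t\omega_t. \tag{5}$$
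We use only (5) from here, so we may shift $b$ to have median zero.

*An exponential test function.* Let $\eta=\sqrt{\lambda/\rho}/250$. As $\lambda\rho\le2$, we have $96\rho\le1/\eta$. Put $g_u=e^{\eta b_u/2}$ and $\mathcal E=\mathcal E(g)$, and take the inner product of (5) with $(g_u^2)_u$.

The inequality $(a^2-a'^2)(\log a^2-\log a'^2)\ge4(a-a')^2$ shows that the left side is at least $2\mathcal E/\eta$. On the right we use
$$\sum_u\omega_{tu}g_u^2=\sum_{u,v}\omega_{tu}\pi_{tv}(g_u^2-g_v^2),\qquad |g_u^2-g_v^2|\le2g_u|g_u-g_v|+(g_u-g_v)^2 .$$
Cauchy–Schwarz then gives
$$\frac{2\mathcal E}{\eta}\le32\sqrt{2\rho\,\mathcal E\,\Sigma}+32\rho\,\mathcal E,\qquad \Sigma:=\sum_{t,u}\pi_{tu}m_{tu}g_u^2=\sum_{u<v}c_{uv}R_{uv}(g_u^2+g_v^2). \tag{6}$$

By Kirchhoff's theorem, $c_{uv}R_{uv}$ is the probability that $uv$ belongs to the weighted random spanning tree. Its sum over pairs within any vertex set is therefore at most the size of that set. Integrating over the level sets of $g^2$ gives
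$$\sum_{u<v}c_{uv}R_{uv}\min(g_u,g_v)^2\le\|g\|_2^2.$$
Since $g_u^2+g_v^2\le3\min(g_u,g_v)^2+2(g_u-g_v)^2$, it follows that $\Sigma\le3\|g\|_2^2+2\rho\mathcal E$.

Substitution in (6) gives $2\mathcal E/\eta\le79\sqrt{\rho\mathcal E}\,\|g\|_2+96\rho\mathcal E$. Hence
$$\mathcal E\le79^2\eta^2\rho\,\|g\|_2^2\le\frac{\lambda}{10}\|g\|_2^2 .$$

*Using the spectral gap.* At least half of the $g_u$ are at most one, so
$$\mathcal E\ge\frac\lambda n\sum_{u<v}(g_u-g_v)^2\ge\frac\lambda2\|(g-1)_+\|_2^2 .$$
Thus $\|g\|_2\le\sqrt n+\|g\|_2/\sqrt5$, which implies $\|g\|_2^2\le4n$ and $\max_ub_u\le\log(4n)/\eta$. The same argument applies to $-b$. $\square$

## Appendix B. Proof of the Conditional Variance Bound

### B.1 Matrix Inequalities

Let $(Z_m)$ be a finite adapted sequence of bounded symmetric matrices of dimension at most $n$. The process $\operatorname{tr}\exp\big(\sum_m(Z_m-\log\mathbb E_{m-1}e^{Z_m})\big)$ is a supermartingale (Tropp, 2011). Since $\log A\preceq A-\mathrm{Id}$, Markov's inequality shows that, with probability at least $1-\delta'$,
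$$\sum_mZ_m\preceq\sum_m(\mathbb E_{m-1}e^{Z_m}-\mathrm{Id})+\log(n/\delta')\,\mathrm{Id}. \tag{7}$$

Suppose that $0\preceq Z_m\preceq\beta\,\mathrm{Id}$ and $0<\alpha\le1$. Apply (7) to $\pm\alpha Z_m/\beta$, using $e^s\le1+s+s^2$ for $|s|\le1$. With probability at least $1-\delta'$,
$$\pm\sum_m(Z_m-\mathbb E_{m-1}Z_m)\preceq\alpha\sum_m\mathbb E_{m-1}Z_m+\frac\beta\alpha\log(2n/\delta')\,\mathrm{Id}. \tag{8}$$
We apply these results to quadratic forms on $\mathbf 1^\perp$. In this appendix we use coordinates in which $\mathbf I=\mathrm{Id}$.

### B.2 Proof of Theorem 6

*The elimination process.* Generate $Y_t$ by drawing $U_t,U_t'$ independently from $\pi_t$ and selecting one of them with a fair coin. Reveal all pairs $(U_t,U'_t)$, but not the coins. Let $G_0$ be the multigraph of these pairs, with loops discarded. Its Laplacian satisfies $\mathbb E\mathbf L(G_0)=2\mathbf I$.

We maintain the following property.

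> (P) Given everything revealed, $W$ is a known vector plus the vector of wins in independent fair games on the edges of the current multigraph.

At stage $k=1,\dots,n-2$ we obtain $G_k$ from $G_{k-1}$ as follows.

1. Choose $u$ uniformly from the remaining vertices other than $i$ and $j$. Let $d$ be its degree. Reveal the number $w$ of these $d$ games that $u$ wins, and put $f=|2w-d|$.
2. List the $d$ edges in a uniformly random order subject to two conditions. The first $f$ edges have the result that is more frequent for $u$. The others form consecutive pairs, each with one win and one loss. Reveal the list.
3. Delete $u$. Replace each pair $uv,uv'$ by an edge $vv'$, whose winner is the opponent that beat $u$. Discard loops. With probability $1/2$, reveal the winner from the last pair and discard that edge too.

Given $w$, every assignment of results has the same number of compatible lists, and every list has $2^{(d-f)/2}$ compatible assignments. The list is therefore uniform, and given the list, the winners of the new edges are independent and fair. Hence (P) is preserved.

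At the end, $W_-$ is known and some number $N$ of edges join $i$ to $j$. By (P) and the law of total variance,
$$\operatorname{Var}(W_i\mid W_-)\ge\tfrac14\,\mathbb E[N\mid W_-].$$
We will show that $P(N<1/R_{ij})\le\delta/4$. By Markov's inequality, $P(N<1/R_{ij}\mid W_-)\le1/2$ with probability at least $1-\delta/2$. The theorem then follows.

*A quadratic form for the process.* At stage $k$, let $x_{(1)},\dots,x_{(d)}$ be the values of a vector $x$ at the opponents of $u$, with multiplicity, and let $\bar x$ be their mean. The edges at $u$ contribute $P_k+S_k$ to the Laplacian, where
$$P_k(x)=d(x_u-\bar x)^2,\qquad S_k(x)=\sum_{a=1}^d(x_{(a)}-\bar x)^2 .$$
Set $M_k=\mathbf L(G_k)+\sum_{l\le k}P_l$. Then $M_k-M_{k-1}$ is the Laplacian of the new edges minus $S_k$.

Any values on the vertices of $G_k$ extend to the deleted vertices so that every $P_l$ vanishes: set $x_u=\bar x$ in reverse order of deletion. Extend the indicator of one vertex of $G_k$ in this way. The value $M_k(x)$ is then the degree of that vertex. Consequently, if $M_k\succeq\mathbf I$, all degrees in $G_k$ are at least $1/\rho$. Likewise, $M_{n-2}\succeq\mathbf I$ implies $N\ge1/R_{ij}$.

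Call stage $k$ *live* if $\mathbf I\preceq M_l\preceq3\mathbf I$ for all $l<k$. This is known before the stage begins. All sums below run over live stages, and each use of (7) or (8) has $\delta'=\delta/100$.

*The initial graph.* A single edge has Laplacian at most $\rho\mathbf I$. By (8) with $\alpha=\sqrt\rho$,
$$\pm(M_0-2\mathbf I)\preceq C\sqrt\rho\,\Lambda\,\mathbf I. \tag{9}$$

*The forms $S_k$.* At a live stage, $d\ge1/\rho$ and $S_k\preceq3\mathbf I$. Since $u$ is uniform and each edge has two ends, $\mathbb E_{k-1}S_k\preceq6\mathbf I/(n-1-k)$. By (8) with $\alpha=1$,
$$\sum_kS_k\preceq C\Lambda\mathbf I. \tag{10}$$

Put $\zeta_k=f/d$. Given $u$ and the past, $w$ is Binomial$(d,1/2)$, so $\mathbb Ee^{\zeta_k/\sqrt\rho}\le\mathbb Ee^{f/\sqrt d}\le2e^{1/2}<4$. By convexity,
$$\exp\big(\zeta_kS_k/(3\sqrt\rho)\big)-\mathrm{Id}\preceq(e^{\zeta_k/\sqrt\rho}-1)S_k/3.$$
The conditional mean of the right side is at most $\mathbb E_{k-1}S_k$. Thus (7) gives
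$$\sum_k\zeta_kS_k\preceq C\sqrt\rho\,\Lambda\,\mathbf I. \tag{11}$$
By Hoeffding's inequality, all $\zeta_k\le1/2$ except with probability $2ne^{-1/(8\rho)}\le\delta/100$.

*Revealing the lists.* Reveal the first $f$ edges of each list singly, and the others in pairs. When $m$ edges remain, let $S^{(m)}$ be the sum of squared deviations of their values from their own mean, with $S^{(0)}=0$. For $m\ge2$, removing edge $a$ decreases this form by $\frac{m-1}m(x_{(a)}-\bar x')^2$, where $\bar x'$ is the new mean. The decrement lies between $0$ and $\rho\mathbf I$, and has conditional mean $S^{(m)}/(m-1)$. The decrements within stage $k$ sum to $S_k$.

For the single steps of a stage with $\zeta_k\le1/2$, the conditional means sum to at most $fS_k/(d-f)\preceq2\zeta_kS_k$. By (8) with $\alpha=1$ and (11), the total decrement $B_1$ over all single steps satisfies
$$0\preceq B_1\preceq C\sqrt\rho\,\Lambda\,\mathbf I. \tag{12}$$

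At a pair step, the decrement and the Laplacian of the new edge both lie between $0$ and $2\rho\mathbf I$. They also have the same conditional mean. For $m\ge4$ this mean is $2S^{(m)}/(m-1)$. For $m=2$ it is $S^{(2)}$, because the last edge is kept with probability $1/2$.

Let $B_2$ be the total decrement over pair steps, $A$ the total Laplacian added, and $\Pi$ their common sum of conditional means. By (8) with $\alpha=\sqrt\rho$,
$$\pm(B_2-\Pi),\ \ \pm(A-\Pi)\ \preceq\ \sqrt\rho\,\Pi+C\sqrt\rho\,\Lambda\,\mathbf I .$$
Since $B_2\preceq\sum_kS_k$, (10) implies $\Pi\preceq C\Lambda\mathbf I$. Therefore
$$\pm(A-B_2)\preceq C\sqrt\rho\,\Lambda\,\mathbf I. \tag{13}$$

*Conclusion.* These events hold together with probability at least $1-\delta/4$. Let $k^*$ be the last live stage, or zero if there is none. Then $M_{k^*}=M_0+A-B_2-B_1$. By (9), (12) and (13), $\mathbf I\preceq M_{k^*}\preceq3\mathbf I$ when $c_0$ is small enough. A further stage would be live, so $k^*=n-2$, and $N\ge1/R_{ij}$. $\square$

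## Appendix C. Proofs of Error Upper Bounds

### C.1 Proof of Theorem 7

For small $c_0$ we have $\rho\le1/34$ and $\rho\Lambda\le1$. Let $s=\log(2n^2/\delta)\le3\Lambda$. Since $\mathbb Ez=0$, Lemmas 3–5 and a union bound give, with probability at least $1-\delta$,
$$\operatorname{osc}(z)\le6\sqrt{\rho s}+\rho s,$$
$$\operatorname{osc}(X-z)\le500\sqrt{\rho/\lambda}\,\log(4n)+6(10r+68\rho)\sqrt{\rho s}+3\rho s. \tag{14}$$
Thus $\operatorname{osc}(X)\le C_1\varepsilon$, where the absolute constant $C_1$ does not depend on $r\le1/5$.

Choose $r=C_1\varepsilon$, which is permitted for small $c_0$. By Lemma 1(4), $\hat\theta=\theta^*+X$. Substituting this $r$ in (14) gives the second bound, since $\|x\|_\infty\le\operatorname{osc}(x)$ for $x\perp\mathbf 1$. The last assertions follow from $\rho\le2/\lambda$ and $\log n\le\Lambda$. $\square$

### C.2 Proof of Theorem 8

Take $s=\log(4/\delta)\le2\Lambda$. On the event of Theorem 6, $v\ge1/(8R_{ij})\ge16s$ for small $c_0$. Lemma 2 gives the first claim, as $4\sqrt8<12$.

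Under the second hypothesis, that claim holds for every $\delta\in[n^{-10},1)$. A union bound shows that all pairs satisfy $(\tilde\gamma_{ij}-\gamma_{ij})^2\le144R_{ij}\log(4n^{10})$ with probability at least $1-n^{-8}$. This gives the uniform bound.

By integrating the tail, the squared error truncated at this level has mean at most $CR_{ij}$. The Euclidean bound follows from Markov's inequality and
$$\|\tilde\theta-\theta^*\|_2^2\le\frac1n\sum_{i,j}(\tilde\gamma_{ij}-\gamma_{ij})^2,\qquad \frac1n\sum_{i,j}R_{ij}=2\operatorname{tr}\mathbf I^+ .\quad\square$$

### C.3 Proof of Theorem 11

Let $\mathbf I_0\preceq\mathbf I$ be the information in the randomly selected pairs. Given the complete design, the outcomes are independent, so Theorem 7 applies conditionally.

(a) Apply (8) relative to the expected Laplacian of the selected graph, with $\beta=2/(np)$ and $\alpha=1/4$. That graph has spectral gap at least $np/2$ with probability at least $1-n^{-11}$. Since $\sigma'(\kappa)\ge e^{-\kappa}/4$, we obtain $\lambda\ge npLe^{-\kappa}/8$. Now use Theorem 7 with $\delta=n^{-11}$.

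(b) Implied constants may depend on $\kappa$ and $\epsilon$. We have $\Delta\asymp\sqrt{\log n/(npL)}\to0$. By Theorem 7, with probability tending to one,
$$\|\hat\theta-\theta^*\|_\infty=O(\Delta),\qquad \|\hat\theta-\theta^*-z\|_\infty=o(\Delta). \tag{15}$$

Let $\bar{\mathbf I}=\mathbb E\mathbf I_0$. All its conductances are of order $pL$, and its spectral gap is of order $npL$. By (8) with $\beta=O(1/(np))$, we have $\mathbf I\succeq(1-o(1))\bar{\mathbf I}$ with probability tending to one. Fix such a design.

Write $D_i=\bar{\mathbf I}_{ii}$. The vector $e_i-\mathbf 1/n-\bar{\mathbf I}e_i/D_i$ sums to zero and has entries $O(1/n)$. The triangle inequality for the norm defined by $\bar{\mathbf I}^+$ therefore gives
$$\operatorname{Var}(z_i)=(e_i-\mathbf 1/n)^\top\mathbf I^+(e_i-\mathbf 1/n)\le(1+o(1))/D_i .$$

Call $i$ *near* if $|\theta_i^*-\theta_K^*|\le\sqrt\Delta$. Take $\kappa_1=\theta_1^*-\theta_K^*$ and $\kappa_2=\theta_K^*-\theta_n^*$ in the definition of $V_\kappa$. For near $i$,
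$$D_i\ge(1-o(1))\,pL\sum_u\sigma'(\theta_K^*-\theta_u^*)\ge(1-o(1))\,npL/V_\kappa .$$

Each $z_i$ is a sum of independent centred terms bounded by $2/\lambda$. Apply Bernstein's inequality at level $\log K+\sqrt{\log n}$ to near items $i\le K$, and at level $\log(n-K)+\sqrt{\log n}$ to near items $j>K$. Together with (15), this gives, simultaneously and with probability tending to one,
$$\hat\theta_i\ge\theta_K^*-\sqrt{\frac{2V_\kappa\log K}{npL}}-o(\Delta),\qquad \hat\theta_j\le\theta_K^*-\Delta+\sqrt{\frac{2V_\kappa\log(n-K)}{npL}}+o(\Delta).$$
For items which are not near, the same inequalities follow directly from (15). By the definition of $\Delta$, we have $\hat\theta_i>\hat\theta_j$ whenever $i\le K<j$. $\square$

## Appendix D. Proofs of Error Lower Bounds

### D.1 Proof of Proposition 9

Let $h=\sqrt{s/R_{ij}}\ \mathbf I^+(e_i-e_j)$ and $\theta'=\theta^*+h$. Then $\operatorname{osc}(h)=h_i-h_j=\sqrt{R_{ij}s}\le1$. With $\bar h_t=\sum_u\pi_{tu}h_u$, the Kullback–Leibler divergence between the two laws is
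$$\sum_t\log\sum_u\pi_{tu}e^{h_u-\bar h_t}\le\mathcal E(h)=s .$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $e^{-s}/2$. Apply this to the test which chooses the score difference nearer to the estimate. $\square$

### D.2 Proof of Proposition 10

We place Neyman–Scott examples in series. Let $m=d^3$. Block $k\le\ell$ has hubs $u_k$ and $v_k$ with scores $\log2$ and $-\log2$, and $m$ further items with score zero. Each further item plays each of these two hubs $d$ times. For $k<\ell$, a link of $md$ games joins $u_k$ to $v_{k+1}$.

The resistance between any two hubs is $O(\ell/(md))$, and between an item and its hub it is $O(1/d)$. Hence $\rho=O(1/d)$. Comparing each item with its hub, and each hub with $v_1$, gives
$$\sum_u(x_u-x_{v_1})^2\le C\Big(\frac1d+\frac{n\ell}{md}\Big)\mathcal E(x).$$
Thus $\lambda\ge c_0d/\ell^2$.

With probability tending to one, both results occur for every compared pair, so the MLE exists. Blocks and links meet only at cut vertices, so their score differences are fitted separately.

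Fix a block, and let $\hat\gamma=\hat\theta_{u_k}-\hat\theta_{v_k}$. For a non-hub item, let $A$ be the fraction of its games against $u_k$ that it loses, and $A'$ the fraction against $v_k$ that it wins. Put $h=(A-A')/2$. The likelihood equation for the item says that the fitted values of $A$ and $A'$ are $\nu+h$ and $\nu-h$ for some $\nu\in(0,1)$. The equation for the hub says that $\nu$ and $(A+A')/2$ have the same average over the block.

Write bars for these averages. By Hoeffding's inequality, with probability tending to one, all blocks satisfy
$$\bar\nu=\tfrac23+o(1/d),\qquad\overline{h^2}=\tfrac1{9d}+o(1/d),$$
and all links are fitted with error $o(1/d)$.

Multiplying the fitted odds gives $e^{\hat\gamma}=(\nu^2-h^2)/((1-\nu)^2-h^2)$. Some item has $\nu>1/2$, so $\hat\gamma>0$. Rearranging,
$$e^{\hat\gamma}(1-\nu)^2-\nu^2=(e^{\hat\gamma}-1)h^2 .$$
The left side decreases in $\nu$, has slope of magnitude at most $2e^{\hat\gamma}$, and vanishes at $\sigma(\hat\gamma/2)$. After averaging, it follows that
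$$\sigma(\hat\gamma/2)\ge\bar\nu+\tfrac12(1-e^{-\hat\gamma})\,\overline{h^2}.$$

For large $d$ this first gives $e^{-\hat\gamma}\le1/2$, and then $\sigma(\hat\gamma/2)\ge2/3+1/(40d)$. Since $\sigma'\le1/4$, we obtain $\hat\gamma\ge\log4+1/(5d)$. Summing over blocks and links, $\hat\theta_{u_\ell}-\hat\theta_{v_1}$ exceeds its true value by at least $\ell/(6d)$. $\square$

## Appendix E. Proofs of Technical Lemmas

### E.1 Proof of Lemma 1

Fix $t$, and restrict attention to items with $\pi_{tu}>0$. Put $w_u=\pi_{tu}\varphi''(x_u-\tau_t(x))$ and $|w|=\sum_uw_u$. Implicit differentiation gives $\nabla\tau_t=w/|w|$, so
$$\mathbf H_t(x)=\operatorname{diag}(w)-ww^\top/|w|.$$
This is a Laplacian with conductances $b_{tuv}=w_uw_v/|w|\in[e^{-3r},e^{3r}]\,\pi_{tu}\pi_{tv}$. This proves part 1.

Now move $x$ with velocity $h$. Put $k_u=h_u-\dot\tau_t$ and $\varsigma^2=\sum_uw_uk_u^2/|w|$. Since $\log\varphi''$ is 1-Lipschitz, $w$ is absolutely continuous and $|\dot w_u|\le w_u|k_u|$ almost everywhere. Hence $|\dot b_{tuv}|\le b_{tuv}(|k_u|+|k_v|+\varsigma)$, and
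$$\sum_{u<v}\frac{\dot b_{tuv}^2}{\pi_{tu}\pi_{tv}}\le6\sum_{u<v}b_{tuv}(k_u^2+k_v^2+\varsigma^2)\le9|w|\varsigma^2=9\,h^\top\mathbf H_th .$$
By Cauchy–Schwarz in $t$ and (1), $\sum_{u<v}\dot c_{uv}(x)^2/c_{uv}\le18\mathcal E(h)$. Integration along the segment proves part 2.

Next, $\dot q_{tu}=w_uk_u$ and $\ddot\tau_t=\sum_v\dot w_vk_v/|w|$. Thus, almost everywhere,
$$|\ddot q_{tu}|\le w_u(k_u^2+\varsigma^2)=\sum_{v\ne u}b_{tuv}(h_u-h_v)^2\le2\pi_{tu}\sum_v\pi_{tv}(h_u-h_v)^2 .$$
Taylor's formula and $\sum_uq_{tu}=1$ give part 3.

Finally, $q_t$ is the gradient of $\Phi_t(x)=\min_\tau\{\tau+\sum_u\pi_{tu}\varphi(x_u-\tau)\}$. The function $\sum_t\Phi_t(x)-W\cdot x$ is invariant under constant shifts and strongly convex on $\mathbf 1^\perp$. It therefore has a unique critical point $X$ there.

Each $\tau_t(X)$ lies between the extreme entries of $X$. If $\operatorname{osc}(X)\le r$, then $q_{tu}(X)=\pi_{tu}e^{X_u-\tau_t(X)}$, which is the choice probability under $\theta^*+X$. Hence $\theta^*+X$ solves the likelihood equations. The log-likelihood is strictly concave on $\mathbf 1^\perp$ by connectedness, which proves part 4. $\square$

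### E.2 Proof of Lemma 2

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. Differentiating a stable polynomial, or fixing a variable at a real value, gives a stable polynomial or zero (Wagner, 2011, Lemma 2.4).

The polynomial $\prod_t\sum_ua_{tu}\xi_u$ is stable. Extract the coefficient of $\prod_{u\ne i,j}\xi_u^{W_u}$ and set $\xi_j=1$. The result is a non-zero, real-rooted polynomial in $\xi_i$ with non-negative coefficients. Given $W_-$, the variable $W_i$ is therefore distributed as a constant plus independent Bernoulli variables with success probabilities $\sigma(\gamma+\alpha_l)$, for some numbers $\alpha_l$. In particular, $\mu'(\gamma)=v(\gamma)$ and $|v'(\gamma)|\le v(\gamma)$.

By Bernstein's inequality, with probability at least $1-2e^{-s}$,
$$|W_i-\mu(\gamma_{ij})|\le\sqrt{2vs}+s\le2\sqrt{vs}.$$
For $\eta=4\sqrt{s/v}\le1$ we have
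$$|\mu(\gamma_{ij}\pm\eta)-\mu(\gamma_{ij})|\ge v(1-e^{-\eta})\ge v\eta/2=2\sqrt{vs}.$$
Since $\mu$ is continuous and strictly increasing, the equation $\mu(\gamma)=W_i$ has a unique solution, and it lies within $\eta$ of $\gamma_{ij}$. $\square$
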